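# Safe Online Feedback Optimization at Any Gain for Monotone Systems with a Balance Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Feedback Optimization (OFO) is usually certified by making the controller much slower than the plant. For monotone plants, Bianchi and Dörfler removed this requirement under a small-gain condition, which in general forces one to regularize the cost and does not cover output constraints. We consider monotone plants that obey a known balance law, such as nonlinear flow networks, and we assume that the net flows into the states are measured. These measurements enclose the steady-state output at every instant of a transient. From the enclosure and the steady-state sensitivity we build a time-invariant controller. It handles smooth, possibly nonconvex costs, box input constraints, and upper bounds on outputs that are strictly sensitive to the inputs feeding them. Under constant disturbances, and for every gain, it converges to the Karush–Kuhn–Tucker (KKT) set of the unregularized problem. If it starts from a feasible steady state, it also respects the output bounds at all times. For constant sensitivity and strongly convex costs, we bound the tracking error linearly in the residence time of the plant, which the controller does not know. No deterministic controller that measures only the outputs is both safe and convergent on this class.

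## I. Introduction

OFO [1] seeks an optimal operating point by running an optimization algorithm in closed loop with a physical system. Measurements take the place of most of the model, so that only the steady-state sensitivity of the outputs to the inputs is needed.

The algorithm, however, expects steady-state outputs and receives transient ones. The standard remedy is *timescale separation*: the gain is reduced until the plant is always close to equilibrium [2]–[4]. This slows the loop, and choosing the gain requires a bound on the time constants of the plant.

Two ways around this requirement have been studied. One uses a dynamic model, inside an estimator [5] or an internal-model design [6]. The other, due to Bianchi and Dörfler, keeps the standard controller and identifies problems on which every gain works [7], [8]. For monotone plants their conditions involve only steady-state maps [8]. In the linear-quadratic case they require the input weight to exceed the output weight times the squared sensitivity. When this fails, the cost must be regularized, and the loop no longer converges to the desired optimum.

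Output constraints are a further difficulty. The method of [9] enforces state constraints during transients through control barrier functions, but it uses the plant dynamics and obtains stability through timescale separation.

Four problems are left open in [8]: Lyapunov stability, problems with several solutions, output constraints, and the design of dynamics that avoid timescale separation. We address all four for monotone plants with a balance law.

The idea is easiest to see in a flow network with frozen inputs. An outflow can still rise by at most the total rate at which the filling compartments are filling. It can fall by at most the total rate at which the others are emptying. This holds however slow or nonlinear the network is. A controller that measures these rates therefore knows how much of an output error may be due to the transient, and it can react to the rest as fast as it likes.

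*Contributions:* We assume a monotone plant with a known balance law, known sensitivity and measured net flows. Constrained outputs must be strictly sensitive to the inputs that feed them.

- Under constant disturbances, our controller converges to the KKT set for every gain, without convexity or regularization, and strict local minimizers are Lyapunov stable. Upper output bounds hold at all times under a measurable condition on the initial state, which every feasible steady state satisfies (Theorem 1).
- For constant sensitivity, strongly convex costs and residence time at most $\tau$, the integrated tracking error at gain $\alpha$ is $O(\tau+1/\alpha)$ times the sum of the initial error and the variation of the disturbance (Theorem 2). The controller does not use $\tau$, and no controller can improve the order in $\tau$.
- Some measurement beyond the outputs is necessary for a deterministic controller to be safe and convergent (Proposition 2). For the standard controller on convex problems with one input and one output, we give a gain bound in terms of steady-state maps, whose constant is optimal within a factor $\pi/2$ (Theorem 3).

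Several tools are classical. Lemma 1 is a form of the $\ell_1$ contraction property of monotone conservative systems [10], [11], and the decay of the $\ell_1$ norm of the velocity was used in [12]. Steady-state models are corrected with transient measurements in [13]. Our estimator is a dead-zone law in the spirit of [14], our optimization step is the $\ell_1$ penalty step of [15], and our rate limiter is a reference governor in the sense of [16]. What we add is a measured envelope that serves as both the dead zone and the safety margin, and the closed-loop guarantees that follow from it.

Section II states the problem and Section III presents the main results. Section IV identifies plants that satisfy the assumptions. Section V studies output feedback, Section VI gives examples, and Section VII lists open questions. Proofs are in the appendix.

### A. Notation and background

Vector inequalities are componentwise, and so are the maximum $a\vee b$, the minimum $a\wedge b$ and the absolute value $|a|$. We write $a^+=a\vee0$ and $a^-=(-a)^+$. The symbol $\|\cdot\|$ denotes the $\ell_1$ norm and its induced matrix norm, $\|\cdot\|_2$ the Euclidean norm, and $\mathbf 1$ the vector of ones. For a box $\mathcal U$, $\mathrm{proj}_{\mathcal U}$ is the projection, $\mathrm N_{\mathcal U}(u)$ the normal cone at $u$, and $\Pi_{\mathcal U}(u,\cdot)$ the projection onto the tangent cone.

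*Monotone systems* [17]: Let $X$ be $\mathbb R^n$ or $\mathbb R^n_{\ge0}$, let the inputs take values in a box, and let $f,g$ be locally Lipschitz. The system $\dot x=f(x,u)$, $y=g(x)$ on $X$ is *monotone* if $g$ is nondecreasing and
$$x\le x',\quad x_j=x_j',\quad u\le u'\quad\Longrightarrow\quad f_j(x,u)\le f_j(x',u').\tag{1}$$
Ordered initial states and inputs then produce ordered solutions. We call this property *comparison*.

**Lemma 1.** Consider a monotone system. Let $c\in\mathbb R^n_{\ge0}$, $\gamma\in\mathbb R^m$ and $q:X\to\mathbb R$ be such that $q(x)+c^\top f(x,u)-\gamma^\top u$ is nonincreasing in $(x,u)$. Any two solutions $x,x'$ with continuous inputs $u,u'$ satisfy, for almost all $t$,
$$\frac{d}{dt}\,c^\top(x-x')^+\le\gamma^\top(u-u')^+-\big(q(x\vee x')-q(x')\big).\tag{2}$$

## II. Problem statement

The plant is
$$\dot x=f(x,u),\qquad y=g(x),\tag{3}$$
with $x\in X$, $y\in\mathbb R^p$, and $u$ in a compact box $\mathcal U=[u^{\min},u^{\max}]\subset\mathbb R^m$ with nonempty interior. Unknown constant disturbances are included in $f$ and $g$. The first assumption is the setting of [8].

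**Assumption 1.** The plant is monotone and $X$ is forward invariant. For each constant $u\in\mathcal U$, all solutions converge to a point $k_x(u)$. The map $k_x$ is continuous, and $k_y=g\circ k_x$ has a Lipschitz derivative $\nabla k_y$ on $\mathcal U$.

By comparison, $k_x$ and $k_y$ are nondecreasing. The controller knows the sensitivity $\nabla k_y$. It therefore knows $\kappa(u):=k_y(u)-k_y(u^{\min})$, but not the offset $d:=k_y(u^{\min})$.

Given a set $I\subseteq\{1,\dots,p\}$ of constrained outputs, the goal is to solve
$$\min_{u\in\mathcal U}\ \Phi(u,k_y(u))\qquad\text{s.t.}\quad k_{y,i}(u)\le y_i^{\max},\quad i\in I,\tag{4}$$
while the actual outputs respect the same bounds.

**Assumption 2.** The cost $\Phi$ has a locally Lipschitz gradient, and (4) is feasible.

Since $k_y$ is nondecreasing, $u^{\min}$ is feasible. Set $\tilde\Phi(u,\delta):=\Phi(u,\kappa(u)+\delta)$, and let $\nabla\tilde\Phi$ denote its gradient in $u$. A feasible $u$ is a *KKT point* if there are multipliers $\nu_i\ge0$, vanishing on inactive constraints, such that
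$$0\in\nabla\tilde\Phi(u,d)+\textstyle\sum_{i\in I}\nu_i\nabla k_{y,i}(u)+\mathrm N_{\mathcal U}(u).\tag{5}$$

For $I=\emptyset$, the standard OFO controller is
$$\dot u=\Pi_{\mathcal U}\big(u,\,-\alpha\nabla_u\Phi(u,y)-\alpha\nabla k_y(u)^\top\nabla_y\Phi(u,y)\big).\tag{6}$$
It can be unstable for large $\alpha$, even on two tanks in series (Section V). We exploit the following structure.

**Assumption 3 (balance law).** Matrices $W\in\mathbb R^{p\times n}_{\ge0}$ and $\Gamma\in\mathbb R^{p\times m}_{\ge0}$ are known such that $g(x)+Wf(x,u)-\Gamma u$ is nonincreasing in $(x,u)$.

Equivalently,
$$\frac{d}{dt}(Wx)=\Gamma u-y-r(x,u)$$
for some unknown nondecreasing $r$. Thus $Wx$ is a stored quantity, fed by the inputs and drained by the outputs. The term $r$ collects unmeasured losses and unknown constant inflows. In a flow network, all entries of $W$ can be taken equal to one (Section IV). Evaluating the assumption at steady states gives $0\le\nabla k_y\le\Gamma$.

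**Assumption 4.** There is $s>0$ such that $\partial k_{y,i}/\partial u_j\ge s$ on $\mathcal U$ whenever $i\in I$ and $\Gamma_{ij}>0$.

Assumption 4 is void when there are no output constraints.

Finally, we assume that the controller measures the *envelope*
$$\underline y:=y-Wf(x,u)^-,\qquad\overline y:=y+Wf(x,u)^+.\tag{7}$$
This requires the current values of the net flows $f(x,u)=\dot x$. The function $f$ remains unknown.

## III. OFO at any gain

The design rests on two properties of the envelope.

**Lemma 2.** Let Assumptions 1 and 3 hold.

(i) For every $(x,u)\in X\times\mathcal U$, we have $\underline y\le k_y(u)\le\overline y$.

(ii) Along any solution with locally Lipschitz input, $\frac{d}{dt}\overline y\le\Gamma\dot u^+$ for almost all $t$.

By (i), a transient measurement gives valid bounds on the steady state. By (ii), $\overline y$ is an upper bound on $y$ that can grow only when the controller raises an input.

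The controller has three states: an estimate $\hat d$ of the offset, a target $v$, and the applied input $u$. Its dynamics are
$$\dot{\hat d}=\alpha\Big(\mathrm{proj}_{[\underline y-\kappa(u),\ \overline y-\kappa(u)]}(\hat d)-\hat d\Big),\tag{8a}$$
$$\dot v=\alpha\big(P(v,\hat d)-v\big),\tag{8b}$$
$$\dot u_j=\alpha\min\{v_j-u_j,\ \sigma_j\},\qquad j=1,\dots,m.\tag{8c}$$
Here $P$ is a gradient step of size $\eta>0$ with linearized, penalized constraints:
$$P(v,\delta):=\operatorname*{argmin}_{z\in\mathcal U}\ \psi_{v,\delta}(z)+\frac{\|z-v\|_2^2}{2\eta},$$
$$\psi_{v,\delta}(z):=\nabla\tilde\Phi(v,\delta)^\top(z-v)+\lambda\sum_{i\in I}\big(\kappa_i(v)+\delta_i-y_i^{\max}+\nabla\kappa_i(v)^\top(z-v)\big)^+.$$
The margin available to input $j$ is
$$\sigma_j:=\min_{i\in I:\ \Gamma_{ij}>0}\frac{(y_i^{\max}-\overline y_i)^+}{[\Gamma\mathbf 1]_i},\qquad\min\emptyset:=+\infty.$$
If $I\ne\emptyset$, the penalty weight must satisfy the steady-state condition
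$$\lambda s>\max_{u\in\mathcal U}\|\nabla\tilde\Phi(u,d)\|_\infty.\tag{9}$$

In words, the estimate moves only when the envelope proves it wrong. The target follows an optimization flow for the estimated problem. The input follows the target freely downward, and as fast as the margin allows upward.

**Proposition 1.** Let Assumptions 1–3 hold. For any $x(0)\in X$, $\hat d(0)\in\mathbb R^p$ and $v(0),u(0)\in\mathcal U$, the closed loop (3), (8) has a solution. Every maximal solution is global and bounded, with $u(t),v(t)\in\mathcal U$.

We do not claim uniqueness of solutions. The results below hold for all of them.

**Theorem 1.** Let Assumptions 1–4 and (9) hold. For any $\alpha>0$ and $\eta>0$, every solution of (3), (8) has the following properties.

(i) For all $i\in I$ and $t\ge0$,
$$y_i(t)\le\max\{y_i^{\max},\overline y_i(0)\}.$$
In particular, the output constraints hold at all times if the plant starts at a feasible steady state.

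(ii) Each component of $\hat d$ converges monotonically to the corresponding component of $d$.

(iii) The input $u$ converges to the set of KKT points of (4). Moreover, $u-v\to0$ and $x-k_x(u)\to0$.

In addition, if $u^\star$ is a strict local minimizer of (4), then $(x,\hat d,v,u)=(k_x(u^\star),d,u^\star,u^\star)$ is a Lyapunov stable equilibrium. If (4) has a single KKT point, the corresponding equilibrium is globally asymptotically stable.

**Remark 1.** Theorem 1 uses none of the three conditions of [8, Assumption 4]: monotonicity of the controller, existence of its steady-state map, and convergence of the small-gain iteration. In exchange it needs the balance law and the measurement (7), so it does not contain [8, Theorem 1].

Convergence for every gain would be of little use if the controller became sluggish on its own. The next result excludes this. Consider
$$\dot x=f(x,u)+w(t),\qquad y=g(x),\tag{10}$$
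where $w$ is an unknown locally Lipschitz load. Let $d(t)$, $u^\star(t)$ and $y^\star(t)$ be the offset, optimal input and optimal output for the load frozen at $w(t)$.

We say that the plant has *residence time at most $\tau$* if, for some vector $h$ with $0\le h\le\tau\mathbf 1$,
$$\mathbf 1^\top x+h^\top f(x,u)-\tau\mathbf 1^\top u\quad\text{is nonincreasing in }(x,u).\tag{11}$$
In a linear flow network, one can take for $h_j$ the mean time that material starting in compartment $j$ spends in the network.

**Theorem 2.** Suppose that:

- Assumptions 1–4 and (9) hold for every frozen value of $w(t)$, with the same $W$, $\Gamma$, $s$ and the same constant sensitivity $\nabla k_y=S$;
- $\tilde\Phi$ is $\mu$-strongly convex in $u$, $\nabla\tilde\Phi$ is $L$-Lipschitz in $(u,\delta)$ in the Euclidean norm, and $\eta\le1/L$;
- the plant has residence time at most $\tau$.

Then, for all $\alpha>0$ and $T>0$, every solution of (10), (8) satisfies
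$$\int_0^T\big(\|u-u^\star\|+\|y-y^\star\|\big)\,dt\le C\Big(\tau+\frac1\alpha\Big)\Big(E_0+\int_0^T\|\dot w\|\,dt\Big),\tag{12}$$
where $E_0$ is the value of $\|\dot x\|+\|\hat d-d\|+\|v-u^\star\|+\|u-u^\star\|$ at $t=0$. The constant $C$ depends only on $S$, $\Gamma$, $\|W\|$, $s$, $\mu$, $L$, $\eta$, $\lambda$ and the constraints. It is otherwise independent of the plant, and it is independent of $\alpha$, $\tau$ and $T$.

**Remark 2.** The bound (12) improves as $\alpha$ grows and saturates at the timescale of the plant. This order is unavoidable, even with a full model. For the tank $\dot x=u-x/\tau$, $y=x/\tau$, we have $\tau\dot y=(u-u^\star)-(y-y^\star)$. Every input therefore gives
$$\int_0^\infty(|u-u^\star|+|y-y^\star|)\,dt\ge\tau|y(0)-y^\star|.$$
The right-hand side equals $\tau E_0$ when the controller starts at $(d,u^\star,u^\star)$. Note also that Theorem 1(i) is not claimed for varying loads.

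**Remark 3.** The controller may use any continuous envelope that contains (7), for instance to account for bounded sensor noise. The interval in (8a) still contains $d$, and the margins $\sigma_j$ only decrease. Hence the proof of Theorem 1(i) is unchanged. The proof of Theorem 2 gives (12) with an extra term, $C$ times the integral of the excess width, which does not grow with $\alpha$.

All of Theorem 1 persists if the wider envelope is a continuous function of $(x,u)$ that reduces to $\{y\}$ when $f(x,u)=0$. If $W$ has entries in $[0,1]$, one can use $y\pm\|\dot x\|\mathbf 1$. A single scalar measurement beyond $y$ is then enough.

## IV. Sufficient conditions

The main example is the flow network
$$\dot x_j=w_j+[Bu]_j+\sum_{k\ne j}\big(F_{kj}(x_k,x_j)-F_{jk}(x_j,x_k)\big)-e_j(x_j),\qquad y_i=\sum_{j\in E_i}e_j(x_j).\tag{13}$$
Here $B\ge0$ and $w$ is a constant inflow. The flow $F_{jk}$ from $j$ to $k$ is nondecreasing in $x_j$ and nonincreasing in $x_k$. The exit flows $e_j$ are nondecreasing, and output $i$ is the total exit flow of a set $E_i$ of nodes. All these functions are locally Lipschitz.

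**Lemma 3.** The network (13) is monotone and satisfies Assumption 3 with $W=\mathbf 1\mathbf 1^\top$ and $\Gamma=WB$. More generally, row $i$ of $W$ can be the indicator of any set $R_i\supseteq E_i$ such that the flows across the boundary of $R_i$ do not depend on states outside $R_i$.

**Lemma 4.** Let the plant be monotone and continuously differentiable. Suppose that $\nabla_xf\le A$, $\nabla_uf\le B$ and $\nabla g\le G$ entrywise, with $A$ Hurwitz. Then Assumption 3 holds with $W=-GA^{-1}$ and $\Gamma=WB$, and (11) holds with $\tau=\max\{\|A^{-1}\|,\|A^{-1}B\|\}$.

Lemma 4 covers every stable positive linear system. There, $W$ is the steady-state gain from loads to outputs, and it has to be known. In Lemma 3, no such knowledge is needed.

**Corollary 1.** Let the network (13) satisfy Assumptions 1, 2 and 4, with $W,\Gamma$ as in Lemma 3, and let (9) hold. Then the conclusions of Theorem 1 hold for every $\alpha>0$. With $W=\mathbf 1\mathbf 1^\top$, the only model data that enter (8) are $\nabla k_y$ and the column sums of $B$.

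**Remark 4.** Assumption 3 concerns the flow laws and not the time constants. Suppose that the plant is $D\dot x=f(x,u)$, with an unknown positive diagonal matrix $D$. In the coordinates $Dx$, Assumption 3 holds with the same $W$ and $\Gamma$, and the envelope is computed from the same net flows $f(x,u)$.

## V. Limits of output feedback

The guarantees of Theorem 1 cannot be obtained from $y$ alone.

**Proposition 2.** Let $\mathcal U=[0,2]$, $\Phi=-u$ and $y^{\max}=1$. There is a family of two-state flow networks with sensitivity $1$, satisfying Assumptions 1–4 and starting at $x(0)=0$, with the following properties.

(i) The controller (8), with $u(0)=0$ and $\lambda>1$, keeps $y\le1$ and drives $u$ to the optimum on every member.

(ii) No deterministic causal controller that measures only $y$ does so on every member.

Without output constraints, the balance law still determines a gain at which the standard controller can be run. Let $M(u):=Wk_x(u)$ be the quantity stored at steady state.

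**Theorem 3.** Let Assumptions 1–3 hold with $m=p=1$ and $I=\emptyset$, and let $M$ be continuously differentiable. Let $\Phi=\Phi_u(u)+\Phi_y(y)$, where $\Phi_y$ is convex and $\Phi_y'$ is $\ell$-Lipschitz. Suppose that (4) has a single KKT point $u^\star$, with output $y^\star$, and that $\Phi_u+\Phi_y'(y^\star)k_y$ is convex on $\mathcal U$. If
$$\theta:=\alpha\ell\max_{u\in\mathcal U}k_y'(u)M'(u)<1,\tag{14}$$
then all solutions of (3), (6) converge to $(k_x(u^\star),u^\star)$. The constant $1$ cannot be replaced by any number larger than $\pi/2$.

For linear plants, bounds of this type are known in integral control [18]. Condition (14) applies to nonlinear plants of any order and uses only steady-state maps. Its proof adapts an excursion argument familiar from delay equations [19].

## VI. Examples

We revisit the two plants of [8] analytically.

### A. LTI system

Let
$$\dot x_1=-x_1+x_2+u,\qquad\dot x_2=0.5x_1-x_2,\qquad y=x_2,$$
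with $\mathcal U=[-0.7,1]$. For the cost $\beta u^2+y^2$, the condition of [8, Corollary 1] is $\beta>1$.

Take $\beta=0$. The loop with (6) has characteristic polynomial $z^3+2z^2+0.5z+\alpha$ at the optimum, so it is unstable for $\alpha>1$. Assumption 3 holds with $W=[1\ \ 2]$ and $\Gamma=1$, and $M(u)=4u$. Theorem 3 certifies (6) globally for $\alpha<1/8$.

The controller (8) makes the optimum globally asymptotically stable for every $\alpha>0$. This remains true if any feasible upper bound on $y$ is added and (9) holds.

### B. Gene expression

On $\mathbb R^2_{\ge0}$, let
$$\dot x_1=u-\gamma_1x_1,\qquad\dot x_2=\theta_2x_1-\frac{\gamma_2x_2}{\theta_1+x_2},$$
with the parameters and input range of [8]. Take as output the degradation flux $y=\gamma_2x_2/(\theta_1+x_2)$, a strictly increasing function of the protein level $x_2$.

With $\Gamma=\theta_2/\gamma_1$ and $W=[\Gamma\ \ 1]$, the function in Assumption 3 is identically zero, and $k_y(u)=\Gamma u$. Theorem 1 therefore applies to every smooth cost. From a feasible steady state, a cap on the protein level is never exceeded, whatever the gain.

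## VII. Research directions

For monotone plants with a balance law, measuring the net flows removes the need for both timescale separation and regularization. Under constant disturbances, it also lets upper output bounds be enforced during transients.

Several questions remain. We assumed an exact sensitivity and a continuous-time implementation. Two-sided output bounds need a different rate limiter, because lowering an input is then no longer always safe. The best constant in (14) lies between $1$ and $\pi/2$, and we have not determined it. Finally, we do not know of an envelope that needs no model data for monotone plants without a balance law.

## Appendix

### A. Proof of Lemma 1

Let $z=x\vee x'$, so that $(x-x')^+=z-x'$. Consider a time at which $z$ is differentiable. If $z_j=x_j$, then $z_j-x_j$ is at a minimum, so $\dot z_j=f_j(x,u)\le f_j(z,u\vee u')$ by (1). The case $z_j=x_j'$ is the same. Hence
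$$c^\top(\dot z-\dot x')\le c^\top f(z,u\vee u')-c^\top f(x',u').$$
Since $(z,u\vee u')\ge(x',u')$, the hypothesis bounds this by the right-hand side of (2). ∎

### B. Proof of Lemma 2

(i) Let $k=k_x(u)$, so that $f(k,u)=0$, and let $z=x\wedge k$. By (1), $f_j(z,u)\le f_j(x,u)$ if $z_j=x_j$, and $f_j(z,u)\le0$ if $z_j=k_j$. Thus $f(z,u)\le f(x,u)^+$. Assumption 3 and $z\le k$ give
$$k_y(u)=g(k)+Wf(k,u)\le g(z)+Wf(z,u)\le g(x)+Wf(x,u)^+.$$
The lower bound follows in the same way with $z=x\vee k$.

(ii) Apply Lemma 1 to $x(\cdot+\epsilon)$ and $x(\cdot)$, with $q=g_i$ and with $c^\top,\gamma^\top$ the $i$-th rows of $W,\Gamma$. Use $g_i(x\vee x')\ge g_i(x)$ and integrate:
$$\Big[c^\top(x(t+\epsilon)-x(t))^+\Big]_{t_1}^{t_2}+\int_{t_1}^{t_2}\big(y_i(t+\epsilon)-y_i(t)\big)dt\le\int_{t_1}^{t_2}\gamma^\top(u(t+\epsilon)-u(t))^+dt.$$
Divide by $\epsilon$ and let $\epsilon\downarrow0$. Since $x$ is continuously differentiable and $y,u$ are locally Lipschitz, dominated convergence gives
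$$\overline y_i(t_2)-\overline y_i(t_1)\le\int_{t_1}^{t_2}\gamma^\top\dot u^+dt.$$
The claim follows because $\overline y_i$ is locally Lipschitz in time. ∎

### C. Proof of Proposition 1

The map $P$ is continuous, being the unique minimizer of a jointly continuous function over a fixed compact set. The closed-loop vector field is therefore continuous. Extend it to the whole space by evaluating $f,g,\kappa,P$ at the projections of $x,u,v$ onto $X$ and $\mathcal U$. Peano's theorem gives local solutions.

The value $v(t)$ is a weighted average of $v(0)$ and of values of $P$, so it lies in $\mathcal U$. Since $\sigma_j\ge0$, each $u_j$ can only move toward $v_j$. Hence $u$ stays in $\mathcal U$, and $x$ stays in $X$.

By Lemma 2(i), the box in (8a) contains $d$. The projection of $\hat d_i$ thus lies between $\hat d_i$ and $d_i$. Consequently
$$\dot{\hat d}_i=a_i(t)(d_i-\hat d_i),\qquad\dot u_j=b_j(t)(v_j-u_j),\tag{15}$$
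for measurable functions $a_i,b_j$ with values in $[0,\alpha]$. So $\hat d$ is bounded.

By comparison, $x$ lies between the solutions from $x(0)$ with constant inputs $u^{\min}$ and $u^{\max}$, which converge. Every maximal solution is therefore bounded, and hence global. ∎

### D. Proof of Theorem 1

*Step 1: safety.* Let $i\in I$. By (8c), $\dot u_j^+\le\alpha\sigma_j$. Lemma 2(ii) and the definition of $\sigma_j$ give
$$\frac{d}{dt}\overline y_i\le\sum_{j:\,\Gamma_{ij}>0}\Gamma_{ij}\dot u_j^+\le\alpha(y_i^{\max}-\overline y_i)^+.$$
So $\overline y_i$ cannot increase while it exceeds $y_i^{\max}$. Since $y\le\overline y$, with equality at a steady state, (i) follows.

*Step 2: fixed points of $P(\cdot,d)$ are KKT points.* Let $P(v,d)=v$. The optimality condition for $P$ gives (5) at $v$ with $\nu_i\in[0,\lambda]$. Here $\nu_i=0$ for slack constraints and $\nu_i=\lambda$ for violated ones. It remains to show that $v$ is feasible.

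Suppose that constraint $i$ is violated. The point $u^{\min}$ is feasible, and $k_{y,i}$ does not depend on $u_j$ when $\Gamma_{ij}=0$. Hence some $j$ has $\Gamma_{ij}>0$ and $v_j>u_j^{\min}$. Every vector of $\mathrm N_{\mathcal U}(v)$ then has a nonnegative $j$-th component. As $\nabla k_y\ge0$, component $j$ of (5) yields $[\nabla\tilde\Phi(v,d)]_j+\lambda s\le0$. This contradicts (9).

*Step 3: descent.* By (15), each $\hat d_i$ moves monotonically toward $d_i$ without crossing it. So $\hat d$ has a limit $d^\infty$, and
$$\tfrac{d}{dt}\|\hat d-d\|=-\|\dot{\hat d}\|.$$
Define
$$J(v,\delta):=\tilde\Phi(v,\delta)+\lambda\sum_{i\in I}(\kappa_i(v)+\delta_i-y_i^{\max})^+.$$
At the point $v$, the function $J(\cdot,\delta)$ and the convex function $\psi_{v,\delta}$ have the same directional derivatives. In the direction $P-v$, with $P=P(v,\delta)$, this derivative is at most
$$\psi_{v,\delta}(P)-\psi_{v,\delta}(v)\le-\frac{\|P-v\|_2^2}{2\eta},\tag{16}$$
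where we compared $P$ with the candidate $z=v$.

Let $L_J>0$ be a Lipschitz constant of $J$ in $\delta$, valid for $v\in\mathcal U$ and $\|\delta-d\|\le\max\{1,\|\hat d(0)-d\|\}$. Set
$$V:=J(v,\hat d)+2L_J\|\hat d-d\|.$$
Since $J$ is locally Lipschitz, (16) gives, for almost all $t$,
$$\dot V\le-\frac{\alpha}{2\eta}\|P(v,\hat d)-v\|_2^2.\tag{17}$$
Thus $P(v,\hat d)-v$ is square integrable. It is also uniformly continuous in time, so it tends to zero by Barbalat's lemma.

*Step 4: convergence.* Take any sequence $t_k\to\infty$. By the Arzelà–Ascoli theorem, the solution shifted by $t_k$ converges along a subsequence, uniformly on compact intervals, to a bounded solution defined on all of $\mathbb R$. We study this limit solution, keeping the same symbols.

By Step 3, it has $\hat d\equiv d^\infty$ and $v\equiv v^\circ$, with $P(v^\circ,d^\infty)=v^\circ$. By (15), each $u_j$ is monotone and $|u_j-v_j^\circ|$ is nonincreasing. In particular, $u$ has a limit $u^\circ$ as $t\to-\infty$.

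For $a,b\in\mathcal U$, we claim that
$$a\le u(t)\le b\ \text{ for all }t\le t_0\quad\Longrightarrow\quad k_x(a)\le x(t_0)\le k_x(b).\tag{18}$$
Indeed, let $x^a,x^b\in X$ be lower and upper bounds for the whole trajectory. Compare $x$ with the solutions that start from $x^a$ and $x^b$ at time $t_0-T$, with constant inputs $a$ and $b$. Letting $T\to\infty$ proves (18).

By (18) and continuity of $k_x$, we have $x(t)\to k_x(u^\circ)$ as $t\to-\infty$. The whole state therefore converges in backward time, and its limit is an equilibrium of the continuous vector field.

At this equilibrium $\underline y=\overline y=k_y(u^\circ)$, so (8a) gives $d^\infty=d$. This proves (ii). By Step 2, $v^\circ$ is then a KKT point, and in particular feasible.

Next, (8c) gives $\min\{v_j^\circ-u_j^\circ,\sigma_j\}=0$ for every $j$, so $u^\circ\le v^\circ$. Suppose that $u_j^\circ<v_j^\circ$. For every $i\in I$ with $\Gamma_{ij}>0$, Assumption 4 gives
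$$\overline y_i=k_{y,i}(u^\circ)<k_{y,i}(v^\circ)\le y_i^{\max}.$$
Then $\sigma_j>0$, a contradiction. Hence $u^\circ=v^\circ$.

Since $|u_j-v_j^\circ|$ is nonincreasing and vanishes at $-\infty$, we get $u\equiv v^\circ$. By (18), $x\equiv k_x(v^\circ)$. Every limit point of the original bounded solution thus has the form $(k_x(v^\circ),d,v^\circ,v^\circ)$ with $v^\circ$ a KKT point. This proves (iii).

*Step 5: stability.* We first relate the minimizers of (4) to those of $J(\cdot,d)$. Let $v\in\mathcal U$ be infeasible. For each violated constraint $i$ in turn, lower the coordinates $j$ with $\Gamma_{ij}>0$, one at a time and within $\mathcal U$, until that constraint holds. This is possible because $u^{\min}$ is feasible, and it increases no violation.

By (9) and Assumption 4, $J(\cdot,d)$ strictly decreases along the way. We reach a feasible $v'$ with
$$J(v',d)<J(v,d),\qquad\|v-v'\|\le\frac1s\sum_{i\in I}(k_{y,i}(v)-y_i^{\max})^+.$$
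Hence global minimizers and strict local minimizers of (4) are, respectively, global and strict local minimizers of $J(\cdot,d)$ on $\mathcal U$. By (16) they are fixed points of $P(\cdot,d)$. They are therefore KKT points, and they define equilibria of the closed loop.

Let $u^\star$ be a strict local minimizer and let $x^\star=k_x(u^\star)$. For $\|\hat d-d\|\le1$, we have $V\ge J(v,d)+L_J\|\hat d-d\|$. So $V$ has a strict local minimum at $(u^\star,d)$. By (17), $(v,\hat d)$ stays close to this point if it starts close enough. By (15),
$$|u_j(t)-u_j^\star|\le\max\Big\{|u_j(0)-u_j^\star|,\ \sup_{t'\ge0}|v_j(t')-u_j^\star|\Big\},$$
so $u$ also stays close to $u^\star$.

For the plant state, let $0<\epsilon<1$ and $N=X\cap[x^\star-\mathbf 1,x^\star+\mathbf 1]$. With input $u^\star$, the solutions from the two extreme corners of $N$ converge to $x^\star$ and enclose all other solutions from $N$. So there is a time $T$ after which all of them are within $\epsilon/2$ of $x^\star$.

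Now let $\sup_t\|u(t)-u^\star\|$ be small enough. By continuous dependence, every solution from $N$ is within $\epsilon$ of $x^\star$ on $[T,2T]$. In particular, it is back in $N$ at time $T$, and repeating the argument covers all $t\ge T$. Continuous dependence also covers $[0,T]$ when $x(0)$ is close to $x^\star$. This proves stability.

Finally, if the KKT point is unique, it is the only global minimizer, and so it is a strict one. Stability and (ii)–(iii) then give global asymptotic stability. ∎

### E. Proof of Theorem 2

Write $a\lesssim b$ for $a\le Cb$, with $C$ as in the statement. Integrals are over $[0,T]$, and $R:=E_0+\int\|\dot w\|$. Lemma 2(i) applies at each instant to the frozen plant, so (15) still holds with $d=d(t)$.

*Variation of the estimate.* Apply Lemma 2(i) to the plant frozen at $w(t)$, evaluated at a steady state of the plant frozen at $w(t')$. This gives $|d(t)-d(t')|\le W|w(t)-w(t')|$. By (15),
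$$\tfrac{d}{dt}\|\hat d-d\|\le-\|\dot{\hat d}\|+\|W\|\,\|\dot w\|.$$
Hence $\int\|\dot{\hat d}\|\lesssim R$.

*Variation of the target.* Since $\kappa$ is affine, $P(v,\delta)=Q(v-\eta\nabla\tilde\Phi(v,\delta),\delta)$, where
$$Q(\xi,\delta):=\operatorname*{argmin}_{z\in\mathcal U}\ \frac{\|z-\xi\|_2^2}{2\eta}+\lambda\sum_{i\in I}(\kappa_i(z)+\delta_i-y_i^{\max})^+.$$
As a proximal map, $Q$ is nonexpansive in $\xi$. It is continuous in $(\xi,\delta)$, and its optimality conditions show that its graph is a finite union of polyhedra. So $Q$ is piecewise affine and globally Lipschitz.

It follows that $P$ is Lipschitz in $\delta$, and that it is a Euclidean contraction in $v$ with factor $1-\eta\mu$. Its fixed point $\pi(\delta)$ is therefore Lipschitz, with some constant $\Lambda\lesssim1$. By Step 2 above and convexity, $\pi(d(t))=u^\star(t)$.

The error $\varepsilon:=\|v-\pi(\hat d)\|_2$ satisfies
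$$\dot\varepsilon\le-\alpha\eta\mu\,\varepsilon+\Lambda\|\dot{\hat d}\|,\qquad\|\dot v\|_2\le2\alpha\varepsilon,\qquad\varepsilon(0)\lesssim E_0.$$
Thus $\alpha\int\varepsilon\lesssim R$ and $\int\|\dot v\|\lesssim R$.

*Variation of the input.* By (15), $\frac{d}{dt}\|u-v\|\le-\|\dot u\|+\|\dot v\|$. Hence $\int\|\dot u\|\lesssim R$.

*Variation of the state.* Regard $(u,w)$ as the input. By (11) and $h\le\tau\mathbf 1$, Lemma 1 applies with $c=h$, $q(x)=\mathbf 1^\top x$ and $\gamma=\tau\mathbf 1$. Apply it to $x(\cdot+\epsilon)$ and $x(\cdot)$ in both orders, and add the two inequalities. Integrating and passing to the limit as in Appendix B gives
$$\int\|\dot x\|\le\tau\Big(\|\dot x(0)\|+\int\|\dot u\|+\int\|\dot w\|\Big)\lesssim\tau R.$$

*Pointwise error bound.* Let
$$\rho:=\|\overline y-\underline y\|+\varepsilon+\frac{\|\dot{\hat d}\|+\|\dot u\|}{\alpha}.$$
Since $\overline y-\underline y=W|\dot x|$, we have shown that $\int\rho\lesssim(\tau+1/\alpha)R$. It remains to prove that $\|u-u^\star\|+\|y-y^\star\|\lesssim\rho$.

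Both $d$ and $\hat d+\dot{\hat d}/\alpha$ lie in the box in (8a). Hence $\|\hat d-d\|\le\rho$, and so $\|v-u^\star\|\lesssim\rho$.

For each $j$, there are two cases. If $\dot u_j=\alpha(v_j-u_j)$, then $|u_j-u_j^\star|\lesssim\rho$. Otherwise $\dot u_j=\alpha\sigma_j$ and $u_j<v_j$. In both cases $(u_j-u_j^\star)^+\lesssim\rho$, so $\|(u-u^\star)^+\|\lesssim\rho$.

In the second case, some $i\in I$ with $\Gamma_{ij}>0$ satisfies $y_i^{\max}-\overline y_i\le[\Gamma\mathbf 1]_i\dot u_j/\alpha$. Feasibility of $u^\star$ and Lemma 2(i) give
$$[S(u^\star-u)]_i\le y_i^{\max}-\underline y_i\lesssim\rho.$$
By Assumption 4,
$$s(u_j^\star-u_j)^+\le[S(u^\star-u)^+]_i=[S(u^\star-u)]_i+[S(u-u^\star)^+]_i\lesssim\rho.$$
Thus $\|u-u^\star\|\lesssim\rho$. Finally, $y$ and $k_y(u)$ both lie in the envelope, so
$$\|y-y^\star\|\le\|\overline y-\underline y\|+\|S(u-u^\star)\|\lesssim\rho.\qquad∎$$

### F. Proofs of Lemmas 3 and 4 and Corollary 1

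In (13), $f_j$ is nondecreasing in $u$ and in each $x_k$ with $k\ne j$, and $g$ is nondecreasing. So the network is monotone. When $f_j$ is summed over $R_i$, the internal flows cancel:
$$y_i+\sum_{j\in R_i}f_j-[WBu]_i=\sum_{j\in R_i}w_j-\sum_{j\in R_i\setminus E_i}e_j+\sum_{j\in R_i,\ k\notin R_i}(F_{kj}-F_{jk}).$$
Each term of the last sum depends only on $x_j$ and is nonincreasing in it. This proves Lemma 3, and Corollary 1 follows from Theorem 1.

In Lemma 4, monotonicity implies that $A$ is Metzler and that $B,G\ge0$. Since $A$ is Hurwitz, $-A^{-1}\ge0$. Therefore $W\ge0$, and
$$\nabla g+W\nabla_xf\le G+WA=0,\qquad W\nabla_uf\le\Gamma.$$
The same computation with $h^\top=-\mathbf 1^\top A^{-1}$ gives (11). ∎

### G. Proof of Proposition 2

On $\mathbb R^2_{\ge0}$, consider
$$\dot x_1=u-x_1,\qquad\dot x_2=w-20(x_2-c)^+,\qquad y=x_1+20(x_2-c)^+,$$
where either $w=c=0$, or $w=1/2$ and $c\ge0$. Each member has $k_y(u)=u+w$ and satisfies Assumptions 1–4 with $W=[1\ \ 1]$ and $\Gamma=s=1$. Its only KKT point is $1-w$. For $x(0)=0$ and $u(0)=0$, we have $\overline y(0)=w\le1$. So (i) follows from Theorem 1.

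Now let a deterministic causal output feedback drive $u$ to $1$ on the member with $w=0$. Then $x_1(t_0)\ge0.9$ at some time $t_0$.

Run the same controller on the member with $w=1/2$ and $c=t_0/2$. The second tank releases nothing before $t_0$, so $y$, $u$ and $x_1$ are the same as before on $[0,t_0]$. Since $u\ge0$ afterward,
$$y(t_0+0.2)\ge0.9e^{-0.2}+0.5(1-e^{-4})>1.2.$$
The constraint is violated, which proves (ii). ∎

### H. Proof of Theorem 3

Solutions are global and bounded [8, Proposition 1]. Let $x^\star=k_x(u^\star)$. The convexity hypothesis and optimality of $u^\star$ give $\Phi_u'(u)+\Phi_y'(y^\star)k_y'(u)\ge0$ for $u>u^\star$. Hence, while $u>u^\star$,
$$\dot u^+\le\alpha\ell\,k_y'(u)\,(y^\star-y)^+.\tag{19}$$
Apply Lemma 1 to the solutions $x^\star$ and $x$, with $q=g$. On any interval $(t_1,t_2)$ where $u>u^\star$, it gives
$$\int_{t_1}^{t_2}(y^\star-y)^+dt\le W(x^\star-x(t_1))^+.\tag{20}$$
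Symmetric inequalities hold while $u<u^\star$.

Suppose first that $u(t)\ne u^\star$ for all large $t$. By (19), (20) or their symmetric versions, $u$ has bounded variation and converges. By comparison, $x$ converges to the corresponding steady state. The limit of $u$ must be a KKT point, since otherwise $\dot u$ would eventually be bounded away from zero. So the limit is $u^\star$.

Otherwise, $u(t)=u^\star$ at arbitrarily late times. Let $a=\liminf u$ and $b=\limsup u$, and set
$$\Delta_a=M(u^\star)-M(a)\ge0,\qquad\Delta_b=M(b)-M(u^\star)\ge0.$$
Comparison gives $\liminf x\ge k_x(a)$, so $\limsup W(x^\star-x)^+\le\Delta_a$. Every late excursion above $u^\star$ starts at $u^\star$. Along it, $\frac{d}{dt}M(u)\le\theta(y^\star-y)^+$ by (19). Using (20), we obtain
$$\Delta_b\le\theta\Delta_a,\qquad b-u^\star\le\alpha\ell\,\big(\max_{\mathcal U}k_y'\big)\,\Delta_a.$$
Symmetrically, $\Delta_a\le\theta\Delta_b$ and $u^\star-a\le\alpha\ell(\max_{\mathcal U}k_y')\Delta_b$. Since $\theta<1$, both $\Delta_a$ and $\Delta_b$ vanish, and $a=b=u^\star$. By comparison, $x\to x^\star$.

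For the last claim, take $n\ge2$ equal linear tanks in series, with transfer function $(1+z\tau/n)^{-n}$ and $M(u)=\tau u$. Let $\mathcal U=[-1,1]$ and $\Phi=\ell y^2/2$, so that $\theta=\alpha\ell\tau$. The characteristic equation at the optimum is
$$z(1+z\tau/n)^n+\alpha\ell=0.$$
By the Nyquist criterion, it has roots with positive real part when
$$\theta>n\tan\frac{\pi}{2n}\,\sec^n\frac{\pi}{2n}.$$
The loop is linear near the optimum. A solution can then converge to the optimum only by eventually lying in the stable subspace of this linear system.

It remains to exhibit a solution that does not. Replace each $x_j$ by its outflow $\xi_j=nx_j/\tau$, and consider the sign changes in the sequence $(u,\xi_1,\dots,\xi_n,-u)$. Let $K$ be the closed set of states for which there is at most one change, ignoring zeros. The loop is a cyclic system with negative feedback, for which the number of sign changes cannot increase [20]. The projection in (6) does not affect this property, because it only adds a term $-\beta(t)u$ with $\beta$ bounded. The same observation shows that a nonzero solution cannot reach the origin in finite time. So nonzero solutions starting in $K$ stay in $K\setminus\{0\}$.

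For an eigenvalue $z$, consecutive components of the eigenvector have ratio $\zeta=1+z\tau/n$, where $\zeta^n(\zeta-1)=-\theta/n$. The unstable pair is the pair with the smallest $|\arg\zeta|$, and it is the only one with $|\arg\zeta|<\pi/n$. By the spectral ordering for cyclic systems [20], the invariant subspace complementary to this pair meets $K$ only at the origin. That subspace contains the stable one. Hence no nonzero solution starting in $K$ converges to the optimum.

The threshold above tends to $\pi/2$ as $n\to\infty$, which proves the claim. ∎

## References

[1] A. Hauswirth, Z. He, S. Bolognani, G. Hug, and F. Dörfler, "Optimization algorithms as robust feedback controllers," *Annual Reviews in Control*, vol. 57, 100941, 2024.

[2] A. Hauswirth, S. Bolognani, G. Hug, and F. Dörfler, "Timescale separation in autonomous optimization," *IEEE Trans. Automatic Control*, vol. 66, no. 2, 2021.

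[3] M. Colombino, E. Dall'Anese, and A. Bernstein, "Online optimization as a feedback controller: Stability and tracking," *IEEE Trans. Control of Network Systems*, vol. 7, no. 1, 2020.

[4] G. Carnevale, N. Bastianello, L. Schenato, G. Notarstefano, and R. Carli, "Timescale separation through the lens of operator theory," arXiv:2608.02443, 2026.

[5] N. Yousefi and J. W. Simpson-Porco, "Removing time-scale separation in feedback-based optimization via estimators," arXiv:2511.03903, 2025.

[6] G. Bianchin and B. Van Scoy, "Feedback optimization of dynamical systems in time-varying environments: An internal model principle approach," arXiv:2508.03503, 2025.

[7] M. Bianchi and F. Dörfler, "A stability condition for online feedback optimization without timescale separation," *European Journal of Control*, 101308, 2025.

[8] M. Bianchi and F. Dörfler, "Online feedback optimization for monotone systems without timescale separation," arXiv:2506.16564, 2025.

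[9] G. Delimpaltadakis, P. Mestres, J. Cortés, and W. P. M. H. Heemels, "Safe feedback optimization through control barrier functions," arXiv:2602.09928, 2026.

[10] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proc. American Mathematical Society*, vol. 78, 1980.

[11] G. Como, E. Lovisari, and K. Savla, "Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing," *IEEE Trans. Control of Network Systems*, vol. 2, no. 1, 2015.

[12] H. Maeda, S. Kodama, and Y. Ohta, "Asymptotic behavior of nonlinear compartmental systems: Nonoscillation and stability," *IEEE Trans. Circuits and Systems*, vol. 25, 1978.

[13] G. François and D. Bonvin, "Use of transient measurements for the optimization of steady-state performance via modifier adaptation," *Industrial & Engineering Chemistry Research*, vol. 53, 2014.

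[14] G. Kreisselmeier and B. D. O. Anderson, "Robust model reference adaptive control," *IEEE Trans. Automatic Control*, vol. 31, 1986.

[15] R. Fletcher, *Practical Methods of Optimization*, 2nd ed. Wiley, 1987.

[16] M. M. Nicotra and E. Garone, "The explicit reference governor," *IEEE Control Systems Magazine*, vol. 38, no. 4, 2018.

[17] D. Angeli and E. D. Sontag, "Monotone control systems," *IEEE Trans. Automatic Control*, vol. 48, no. 10, 2003.

[18] H. Logemann, E. P. Ryan, and S. Townley, "Integral control of linear systems with actuator nonlinearities: Lower bounds for the maximal regulating gain," *IEEE Trans. Automatic Control*, vol. 44, 1999.

[19] E. M. Wright, "A non-linear difference-differential equation," *Journal für die reine und angewandte Mathematik*, vol. 194, 1955.

[20] J. Mallet-Paret and H. L. Smith, "The Poincaré–Bendixson theorem for monotone cyclic feedback systems," *Journal of Dynamics and Differential Equations*, vol. 2, 1990.
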